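# Truthful Welfare Maximization for Functions with Bounded Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well truthful mechanisms can approximate the social welfare of a combinatorial auction when the valuations have bounded curvature and are accessed by value queries. For submodular valuations, the known mechanisms lose a polynomial factor. Without a bound on the curvature, this loss is unavoidable.

We show that any bound $\alpha<1$ makes the loss polylogarithmic, and we find the exact exponent. With $n$ players and $m\ge n$ items, the optimal ratio of a truthful-in-expectation mechanism that makes polynomially many value queries is
$$(\log n)^{\log_2\frac1{1-\alpha}+o(1)}.$$

Both submodularity and lotteries are needed. For subadditive valuations, or for universally truthful mechanisms, the optimal ratio is $\Theta(n)$ at every curvature $\alpha>0$, once $m$ is a large enough polynomial in $n$.

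## 1 Introduction

The curvature of a set function measures how far the marginal value of an element can fall as other elements are acquired. Since the work of Conforti and Cornuéjols (1984), it has been used to obtain guarantees better than the worst case. Friedrich et al. (2019) apply it to combinatorial auctions, where $m$ items are divided among $n$ players whose valuations are given by value oracles. Their analysis assumes that the players answer honestly.

Under that assumption, curvature $\alpha<1$ makes the problem easy. For subadditive valuations, giving each item to the player who values it most on its own yields a $1-\alpha$ fraction of the optimal welfare. For submodular valuations one can get arbitrarily close to $1-\alpha/e$ (Sviridenko, Vondrák, and Ward 2017). We ask what remains when the players have to be given a reason to tell the truth.

At $\alpha=0$ the valuations are additive, and separate second-price auctions are optimal. At $\alpha=1$ there are strong impossibility results for submodular valuations and polynomially many value queries. Universally truthful mechanisms lose a factor $m^{1/2-\varepsilon}$ (Dobzinski 2011). Truthful-in-expectation mechanisms lose $m^{\gamma}$ for some constant $\gamma>0$ (Dughmi and Vondrák 2011).

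Better ratios are known with stronger oracles (Assadi, Kesselheim, and Singla 2021), or for special valuations such as sums of matroid rank functions (Dughmi, Roughgarden, and Yan 2011). For $0<\alpha<1$, the best ratios with value queries are, to our knowledge, those that hold for all subadditive valuations. They are $n$, by selling all items as one bundle, and $O(\sqrt{m/\log m})$ (Dobzinski, Nisan, and Schapira 2010; Qiu and Weinberg 2024).

In this article we settle the range $0<\alpha<1$. Let
$$\kappa_\alpha=\log_2\frac1{1-\alpha},\qquad N=\min\{n,m\}.$$
For submodular valuations and every $\kappa>\kappa_\alpha$, we give a mechanism with ratio $O(\ln^\kappa N)$ that is exactly truthful in expectation (Theorem 1). We prove that no exponent below $\kappa_\alpha$ is possible (Theorem 2). Thus the exponent is $1$ at curvature $1/2$, it is $2$ at curvature $3/4$, and no positive curvature permits a constant ratio.

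We then show that the result extends neither to subadditive valuations nor to universal truthfulness (Theorem 3). In both cases, selling one bundle is optimal up to a constant factor, however small the curvature.

## 2 Preliminary Definitions and Algorithms

### Problem description.

Let $M$ be a set of $m$ items. A *valuation* is a monotone function $v\colon2^M\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$. It is *submodular* if $v(S)+v(T)\ge v(S\cup T)+v(S\cap T)$ for all $S,T$. It is *subadditive* if $v(S)+v(T)\ge v(S\cup T)$ for all $S,T$.

**Problem 1.** Given value oracles for valuations $v_1,\dots,v_n$ from a fixed class, choose disjoint bundles $S_1,\dots,S_n$ and payments, so as to maximize the welfare $\sum_iv_i(S_i)$.

A player's utility is his value minus his payment. A randomized mechanism is *truthful in expectation* if the true report maximizes each player's expected utility, whatever the others report. It is *universally truthful* if this holds for every outcome of its coins. It has *ratio* $\varrho$ if its expected welfare is always at least $\mathrm{OPT}/\varrho$.

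As in (Friedrich et al. 2019), we measure complexity by the number of oracle calls. We take its expectation over the coins. We assume $N\ge2$, and hidden constants may depend on $\alpha$ and $\kappa$.

### Algorithms.

Fix $\kappa>\kappa_\alpha$ and let $\nu=\min\{n,m^2\}$. Let $\zeta_1>0$ be a small constant and $C_1$ a large one. Draw $\theta\ge1$ with density $\theta^{-2}$, and set
$$y(\theta,\zeta)=\theta\zeta\,\big(\ln(\theta/\zeta)\big)^{\kappa-1}.$$
We define a random function $x\colon[0,1]\to[0,1]$. With probability $1/(C_1\ln^\kappa\nu)$,
$$x(z)=\min\Big\{1,\;y\Big(\theta,\;\zeta_1\frac{1+(\nu-1)z}{\nu}\Big)\Big\},$$
and otherwise $x\equiv0$. Let $\mu(z)=\mathbb E[x(z)]$ and $q=\mu(1)$.

Given available items $R$ and a point $(t,z)\in[0,1]\times[0,1]^R$, the lottery $\mathcal D(t,z)$ returns $\emptyset$ with probability $1-t$. Otherwise it draws one function $x$, and then includes each $j\in R$ independently with probability $x(\min\{z_j/t,1\})$. For prices $p_0$ and $p_j$, the *profit* of this lottery is
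$$\Phi_v(t,z)=\mathbb E_{S\sim\mathcal D(t,z)}[v(S)]-p_0t-\sum_{j\in R}p_jz_j.$$

**Algorithm 1.**

1. With probability $1/2$, sell $M$ as one bundle by a second-price auction, and stop.
2. Make each player an *observer* or a *buyer* by a fair coin. Observers receive nothing and pay nothing.
3. Let $P$ be the largest value $v_i(M)$ of an observer. Stop if there is no observer or $P=0$.
4. Let $b_j$ be the maximum of $P/m$ and the observers' values for the single item $j$.
5. Draw $r$ uniformly from $\{0,\dots,\bar r\}$, where $\bar r=\lceil\log_2\frac4{q(1-\alpha)}\rceil$. Set $p_0=P/m$ and $p_j=2^{1-r}b_j$.
6. In a fixed order, run **Serve** for each buyer on the items still available, with accuracy $\epsilon=1/(16mn)$.

The subroutine **Serve**, given in Lemma 2, truthfully selects a lottery of nearly maximal profit. Setting prices from a random sample of players follows Dobzinski, Nisan, and Schapira (2006).

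### Notation.

We write $v(j)=v(\{j\})$ and $\rho_j(S)=v(S\cup\{j\})-v(S)$. For a vector $w$, let $w(S)=\sum_{j\in S}w_j$. The multilinear extension $F_v(x)$ is the expected value of a set that contains each $j$ independently with probability $x_j$.

Fix a truthful-in-expectation mechanism, a player, and the reports of the others. Let $S_v$ be his bundle when he reports $v$. Let $U(v)$ be his expected truthful utility, shifted so that $U(0)=0$. A player with valuation $v'$ may report $v$, so
$$v\le v'+e\text{ on all sets}\quad\Longrightarrow\quad U(v)\le U(v')+e.\tag{1}$$
By truthfulness, $s\mapsto U(sv)$ is convex with subgradient $\mathbb E[v(S_{sv})]$. Hence
$$U(v)=\int_0^1\mathbb E[v(S_{sv})]\,ds,\qquad0\le U(v)\le\mathbb E[v(S_v)]\le U(2v).\tag{2}$$

## 3 Curvature

We use the definition of Friedrich et al. (2019), specialized to monotone functions.

**Definition 1 (Curvature).** A valuation has curvature at most $\alpha$ if $\rho_j(T)\ge(1-\alpha)\rho_j(S)$ whenever $S\subseteq T$ and $j\notin T$.

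**Proposition 1.** *Let $v$ be subadditive with curvature at most $\alpha\in(0,1)$, and let $\ell(S)=\sum_{j\in S}v(j)$. Then $(1-\alpha)\ell\le v\le\ell$. If $v$ is submodular, then $v=(1-\alpha)\ell+\alpha f$ for a submodular valuation $f$ with $f(j)=v(j)$ for all $j$.*

Splitting off an additive part is an idea of Sviridenko, Vondrák, and Ward (2017). We use it to obtain a *convex rounding* in the sense of Dughmi, Roughgarden, and Yan (2011), that is, a family of lotteries whose expected value is concave in its parameters.

**Proposition 2.** *Let $\alpha\in(0,1)$ and $\kappa>\kappa_\alpha$. For suitable $\zeta_1$ and $C_1$, the following hold.*

1. *The function $x$ is nondecreasing and $2\nu$-Lipschitz. Its mean $\mu$ is $1$-Lipschitz, $\mu(0)\le1/(8\nu)$, and $q=\Omega(\ln^{-\kappa}\nu)$.*
2. *For every submodular valuation $v$ of curvature at most $\alpha$, the profit $\Phi_v$ is concave.*

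The rounding of Dughmi, Roughgarden, and Yan treats the items independently. Ours correlates them through the common scale $\theta$. This lets us bound all interactions of an item with the others by the total decrease of its marginal value as $\theta$ grows. The curvature limits that decrease.

## 4 Approximation Guarantees

**Theorem 1.** *Let $\alpha\in(0,1)$ and $\kappa>\kappa_\alpha$. For submodular valuations of curvature at most $\alpha$, there is a truthful-in-expectation mechanism with ratio $O(\ln^\kappa N)$ that makes $\mathrm{poly}(n,m)$ value queries in expectation. Truthful players have nonnegative utility, and expected payments are nonnegative.*

The exponent cannot be improved.

**Theorem 2.** *Let $\alpha\in(0,1)$ and $\kappa<\kappa_\alpha$, and let $N$ be sufficiently large. Every truthful-in-expectation mechanism for submodular valuations of curvature at most $\alpha$ that makes at most $\exp(m^{1/3})$ value queries in expectation has ratio at least $\ln^\kappa N$.*

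The two theorems therefore match whenever $n\le\exp(m^{1/4})$.

The proof of Theorem 2 builds on the approach of Dughmi and Vondrák (2011). Following Dobzinski (2011), they study the options of a single player, and they repeatedly hide a bisection of the items by the symmetry technique of Vondrák (2013). We hide small changes of item weights instead, and we cap the marginal values so that the curvature stays bounded. Each doubling of the logarithm of the size of the desired set then costs the mechanism a factor close to $1/(1-\alpha)$.

Our last result shows that the hypotheses of Theorem 1 are needed.

**Theorem 3.** *Let $\alpha\in(0,1)$ and $m\ge n^{33}$. A mechanism that makes at most $\exp(m^{1/3})$ value queries in expectation has ratio $\Omega(n)$ if it is*

*(a) truthful in expectation for subadditive valuations of curvature at most $\alpha$, or*

*(b) universally truthful for submodular valuations of curvature at most $\alpha$.*

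In Theorems 2 and 3 the loss already occurs on additive valuations. It is caused by the need to remain truthful on the rest of the class.

## 5 Applications

### Logarithms of determinant functions.

Suppose that the items are sensors, and that player $i$ values a set $S$ by $\ln\det\mathcal P_i[S,S]$. Here $\mathcal P_i$ is a private symmetric matrix with eigenvalues in $[1,\lambda]$, for a constant $\lambda>1$. Such a valuation is submodular with curvature at most $1-1/\lambda$ (Sviridenko, Vondrák, and Ward 2017). Theorem 1 sells the sensors truthfully with ratio $O((\ln N)^{\log_2\lambda+\varepsilon})$, for every $\varepsilon>0$.

### Social welfare with subadditive players.

Theorem 3(a) concerns exactly the auctions studied by Friedrich et al. (2019). Removing their honesty assumption raises the optimal ratio from at most $1/(1-\alpha)$ to $\Theta(n)$.

## 6 Conclusion

Bounded curvature reduces the cost of truthfulness for submodular valuations from polynomial to polylogarithmic, with exponent exactly $\log_2\frac1{1-\alpha}$. For subadditive valuations and for universally truthful mechanisms, the cost stays polynomial. Our results concern query complexity and fixed $\alpha$. We leave open the lower-order factors, and the case where $\alpha$ varies with $n$.

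## References

Applegate, D., and Kannan, R. 1991. Sampling and integration of near log-concave functions. In *Proc. of STOC*.

Archer, A.; Papadimitriou, C.; Talwar, K.; and Tardos, É. 2003. An approximate truthful mechanism for combinatorial auctions with single parameter agents. In *Proc. of SODA*.

Assadi, S.; Kesselheim, T.; and Singla, S. 2021. Improved truthful mechanisms for subadditive combinatorial auctions: Breaking the logarithmic barrier. In *Proc. of SODA*.

Conforti, M., and Cornuéjols, G. 1984. Submodular set functions, matroids and the greedy algorithm. *Discrete Applied Mathematics* 7(3).

Dobzinski, S. 2011. An impossibility result for truthful combinatorial auctions with submodular valuations. In *Proc. of STOC*.

Dobzinski, S.; Nisan, N.; and Schapira, M. 2006. Truthful randomized mechanisms for combinatorial auctions. In *Proc. of STOC*.

Dobzinski, S.; Nisan, N.; and Schapira, M. 2010. Approximation algorithms for combinatorial auctions with complement-free bidders. *Mathematics of Operations Research* 35(1).

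Dughmi, S.; Hartline, J.; Kleinberg, R.; and Niazadeh, R. 2017. Bernoulli factories and black-box reductions in mechanism design. In *Proc. of STOC*.

Dughmi, S.; Roughgarden, T.; and Yan, Q. 2011. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. In *Proc. of STOC*.

Dughmi, S., and Vondrák, J. 2011. Limitations of randomized mechanisms for combinatorial auctions. In *Proc. of FOCS*.

Feldman, M.; Gravin, N.; and Lucier, B. 2015. Combinatorial auctions via posted prices. In *Proc. of SODA*.

Friedrich, T.; Göbel, A.; Neumann, F.; Quinzan, F.; and Rothenberger, R. 2019. Greedy maximization of functions with bounded curvature under partition matroid constraints. In *Proc. of AAAI*.

Göbel, A.; Liu, J.; Manurangsi, P.; and Pappik, M. 2024. Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882.

Huang, Z., and Kannan, S. 2012. The exponential mechanism for social welfare: Private, truthful, and nearly optimal. In *Proc. of FOCS*.

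Lovász, L. 1983. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*.

Qiu, F. V., and Weinberg, S. M. 2024. Settling the communication complexity of VCG-based mechanisms for all approximation guarantees. arXiv:2404.00831.

Sinclair, A., and Jerrum, M. 1989. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation* 82(1).

Sviridenko, M.; Vondrák, J.; and Ward, J. 2017. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Mathematics of Operations Research* 42(4).

Vondrák, J. 2013. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing* 42(1).

## Appendix (Missing Proofs)

### Proof of Proposition 1

Definition 1 with $S=\emptyset$ gives $\rho_j(T)\ge(1-\alpha)v(j)$ for $j\notin T$. Hence $f=(v-(1-\alpha)\ell)/\alpha$ is monotone, and in particular nonnegative. It is submodular if $v$ is, and $f(j)=v(j)$. Subadditivity gives $v\le\ell$. ∎

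### Proof of Proposition 2

We first bound the convexity that a submodular function can create. Subscripts on $y$ denote partial derivatives.

**Lemma 1.** *Let $I$ be an interval, and let $y\colon[1,\infty)\times I\to(0,\infty)$ be smooth with $y_\theta>0$. Define*
$$D(s,\zeta)=\frac{y_\zeta(s,\zeta)^2}{s^2\,y_\theta(s,\zeta)}+\int_1^s\frac{y_{\zeta\zeta}(\theta,\zeta)}{\theta^2}\,d\theta.$$
*Suppose that $\Psi''(\zeta)\ge\max\{0,D(s,\zeta)\}$ for all $s$ and $\zeta$. Then, for every submodular valuation $f$, the following function is concave on $I^M$:*
$$\mathbb E_\theta\Big[F_f\big((\min\{1,y(\theta,\zeta_j)\})_j\big)\Big]-\sum_jf(j)\Psi(\zeta_j).$$

*Proof.* Pointwise limits preserve concavity. We may therefore integrate only over $\theta\in[1,b]$. We may also replace $\min\{1,\cdot\}$ by a smooth concave function $\chi$ with $0\le\chi\le1$ and $0\le\chi'\le1$.

Let $H(y)=F_f((\chi(y_j))_j)$. Its partial derivatives satisfy $0\le H_j\le f(j)$ and $H_{jk}\le0$ for all $j,k$, including $j=k$.

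Fix a direction $h$. Put $u_j=h_jy_\zeta(\theta,\zeta_j)$ and $r_j=y_\theta(\theta,\zeta_j)>0$. Let $\psi_j(\theta)$ be the value of $H_j$ at the point $(y(\theta,\zeta_k))_k$, so that $-\psi_j'=\sum_k|H_{jk}|r_k\ge0$. From $2|u_ju_k|\le u_j^2r_k/r_j+u_k^2r_j/r_k$ we get
$$\sum_{j,k}H_{jk}u_ju_k\le\sum_j\frac{u_j^2}{r_j}\,(-\psi_j').$$
The second derivative of $\int_1^b\theta^{-2}H\,d\theta$ in direction $h$ is thus at most
$$\sum_jh_j^2\int_1^b\Big(\frac{y_\zeta^2}{\theta^2y_\theta}(-\psi_j')+\frac{y_{\zeta\zeta}}{\theta^2}\psi_j\Big)d\theta,$$
where the $j$th term is evaluated at $\zeta_j$. After integration by parts, the $j$th integral equals
$$\int_1^bD(\theta,\zeta_j)(-\psi_j')\,d\theta+\psi_j(b)\int_1^b\frac{y_{\zeta\zeta}}{\theta^2}\,d\theta.$$
The last integral is at most $D(b,\zeta_j)$. So the whole expression is at most $\Psi''(\zeta_j)\psi_j(1)\le\Psi''(\zeta_j)f(j)$. ∎

We apply the lemma to our function $y$ on $I=(0,\zeta_1]$. Write
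$$c=\kappa-1,\quad L=\ln(1/\zeta),\quad\Lambda=\ln(\theta/\zeta)\ge L,\quad B(\Lambda)=\Lambda^{c-1}(\Lambda-c).$$
Asymptotic statements refer to $L\to\infty$. We have
$$y_\zeta=\theta B(\Lambda),\qquad y_\theta=\zeta\Lambda^{c-1}(\Lambda+c),\qquad y_{\zeta\zeta}=-\theta B'(\Lambda)/\zeta,$$
and the first two are positive when $\zeta_1$ is small. With $\Lambda=\ln(s/\zeta)$, the two terms of $D(s,\zeta)$ are
$$\frac{B(\Lambda)}\zeta\cdot\frac{\Lambda-c}{\Lambda+c}\qquad\text{and}\qquad\frac{B(L)-B(\Lambda)}\zeta.\tag{3}$$
Hence $\zeta D=B(L)-2cB(\Lambda)/(\Lambda+c)$. The second summand is nonpositive if $c\ge0$, and it is $O(L^{c-1})$ if $c<0$. We can therefore take $\zeta\Psi''(\zeta)=(1+o(1))L^c$.

Next consider the mean $g(\zeta)=\mathbb E_\theta[\min\{1,y(\theta,\zeta)\}]$. Let $s=s(\zeta)>1$ solve $y(s,\zeta)=1$, and let $\Lambda_*=\ln(s/\zeta)$. Then $\Lambda_*+c\ln\Lambda_*=2L$, so $\Lambda_*=(2+o(1))L$. It follows that
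$$g'(\zeta)=\int_1^s\frac{y_\zeta}{\theta^2}\,d\theta=\int_L^{\Lambda_*}B(\Lambda)\,d\Lambda=\Theta(L^\kappa).$$
Since $s'=-y_\zeta/y_\theta$, the derivative $g''$ is the second term of (3) minus the first, taken at $\Lambda_*$. Thus
$$\zeta g''(\zeta)=\big(1-2\cdot2^c+o(1)\big)L^c=\big(1-2^\kappa+o(1)\big)L^c.$$
Combining the two estimates gives
$$(1-\alpha)g''+\alpha\Psi''=\big(1-(1-\alpha)2^\kappa+o(1)\big)L^c/\zeta.$$
Because $\kappa>\kappa_\alpha$, this is negative on $I$ for small $\zeta_1$.

Write $v=(1-\alpha)\ell+\alpha f$ as in Proposition 1. The expectation of $F_v$ equals $\alpha$ times the function of Lemma 1, plus $\sum_jv(j)\big((1-\alpha)g+\alpha\Psi\big)(\zeta_j)$. Both summands are concave.

Therefore $G(z)=\mathbb E[F_v((x(z_j))_j)]$ is concave. It is also nondecreasing, so $G(\min\{z,1\})$ is concave on the nonnegative orthant. Its perspective $tG(\min\{z/t,1\})$ is then concave as well, and this is the expected value of $\mathcal D(t,z)$. This proves the second claim.

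For the first claim, note that $y_\zeta=(1-c/\Lambda)y/\zeta\le2/\zeta$ wherever $y\le1$. This gives the Lipschitz bound on $x$. On $[\zeta_1/\nu,\zeta_1]$ we have $g'=O(\ln^\kappa\nu)$. Integrating $g'$ from $0$ gives $g(\zeta_1/\nu)=O(\nu^{-1}\ln^\kappa\nu)$, and $g(\zeta_1)$ is a positive constant. Dividing by $C_1\ln^\kappa\nu$ gives the bounds on $\mu$. ∎

### Proof of Theorem 1

Value queries only let us estimate $\Phi_v$, and an approximate maximizer need not be truthful. We obtain exact truthfulness by combining three known tools:

- entropy regularization (Huang and Kannan 2012);
- simulation of exponential weights from samples (Dughmi et al. 2017);
- a rare exhaustive correction (Göbel et al. 2024).

**Lemma 2 (Serve).** *Let $R\subseteq M$, $P>0$ and $0<\epsilon\le1/5$, and let all prices lie in $[0,2P]$. There is a one-player truthful-in-expectation mechanism, making $\mathrm{poly}(m,1/\epsilon)$ queries in expectation, with the following property. For every report $v$ in the class of Theorem 1, there is a distribution $\pi$ on points $(t,z)$ such that*
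$$\mathbb E_\pi[\Phi_v]\ge\max\Phi_v-2\epsilon\,(v(R)+P).$$
*The law of the bundle is a mixture that gives weight $1/2$ to $\mathcal D(t,z)$ with $(t,z)\sim\pi$, and weight at least $1/2-2\epsilon$ to $\emptyset$. The truthful utility and the expected payment are nonnegative.*

*Proof.* Let $d=|R|+1$. We can estimate $F_v$ and its $j$th partial derivative without bias, by $v(S)$ and $v(S\cup\{j\})-v(S\setminus\{j\})$ for a sampled set $S$. By the chain rule and Proposition 2, each partial derivative of $\Phi_v$ has, almost everywhere, an unbiased estimator bounded by $L_0(v(R)+P)$, where $L_0=O(m\nu)$.

Divide $[0,1]^d$ into $\Gamma^d$ equal cells, and let $\mathcal G$ be the set of their centers. Put $K=d\ln\Gamma$. Choose $\Gamma\ge3$, polynomial in $m$ and $1/\epsilon$, so that $dL_0K\le\epsilon\Gamma$. Set
$$\tau=\epsilon\,(v(R)+P)/K,\qquad h=\Phi_v/\tau.$$
The concave function $h$ varies by at most $1$ on each cell. Its difference between neighboring centers has an unbiased estimator in $[-1,1]$, obtained by estimating the derivative at a uniform point between them.

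*The menu.* For each distribution $\pi$ on $\mathcal G$, let $e(\pi)\in[0,1]$ be its entropy divided by $K$. The option $\pi$ delivers:

- a sample of $\mathcal D(t,z)$ with $(t,z)\sim\pi$, with probability $1/2$;
- the set $R$, with probability $\epsilon(1+e(\pi))/2$;
- a uniformly random subset of $R$, with probability $\epsilon$;
- the empty set otherwise.

Its price is $\frac12\big(\mathbb E_\pi[p_0t+\sum_jp_jz_j]-\epsilon Pe(\pi)\big)$. This menu does not depend on $v$.

Up to a term independent of $\pi$, the utility of the option is $\frac12(\mathbb E_\pi[\Phi_v]+\tau Ke(\pi))$. It is maximized by the Gibbs distribution $\pi\propto\exp(h)$, which we select. Comparison with a point mass gives $\mathbb E_\pi[\Phi_v]\ge\max\Phi_v-\tau(K+1)$, and this implies the stated bound.

*Approximate sampling.* For $s\in[0,1]$ let $\pi_s\propto\exp(sh)$ on $\mathcal G$. Consider the lazy walk that proposes one of the $2d$ neighboring centers and rejects proposals outside the cube. It accepts a move that changes $h$ by $\Delta$ with probability $\exp(-(1-s\Delta)/2)$. This walk is reversible for $\pi_s$.

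A step can be simulated exactly. Draw a Poisson$(1)$ number of independent estimates $Y_i\in[0,1]$ with mean $(1-s\Delta)/2$, and accept with probability $\prod_i(1-Y_i)$.

For a log-concave probability density on a convex body of diameter $D_0$, a set of measure $a\le1/2$ has boundary measure at least $a/D_0$ inside the body (Applegate and Kannan 1991). Applied to unions of cells, this shows that the walk has conductance $\varphi=\Omega(1/(\Gamma d^{3/2}))$. Every state has probability at least $\pi_{\min}=\exp(-K-\Gamma)$. The walk is within total variation distance $\delta$ of $\pi_s$ after $O(\varphi^{-2}\ln\frac1{\delta\pi_{\min}})$ steps (Sinclair and Jerrum 1989).

We also need a coin of bias $\epsilon(1+e(\pi_1))/2$. Differentiating the logarithm of the normalizing constant of $\pi_s$ gives
$$Ke(\pi_1)=K+\int_0^1\mathbb E_{\pi_s}[h]\,ds-\mathbb E_{\pi_1}[h].$$
Samples from the distributions $\pi_s$ thus give an unbiased, polynomially bounded estimator of $e(\pi_1)$. Average $\mathrm{poly}(m,1/\epsilon,\ln\frac1\delta)$ copies and clip the result to $[-1,2]$. By Hoeffding's inequality, clipping changes the mean by at most $\delta$. We use this estimate in place of $e(\pi_1)$ when tossing the coin.

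Altogether, polynomially many queries suffice to sample the bundle within total variation distance $\epsilon4^{-m}$.

*Exact sampling.* Let $Q$ be the intended law and $\hat Q$ the approximate one. Since $Q(S)\ge\epsilon2^{-m}$ for all $S\subseteq R$, we have $\hat Q\le(1+2^{-m})Q$. With probability $1/(1+2^{-m})$, run the approximate sampler. Otherwise query all subsets of $R$, which determines $Q$ and $\hat Q$, and sample proportionally to $Q-\hat Q/(1+2^{-m})$. The output has law exactly $Q$. The correction adds at most one query in expectation.

*Payments.* We use a sampled payment, in the spirit of Archer et al. (2003). Draw $s$ uniformly from $[0,1]$, simulate an independent bundle $S'$ for the report $sv$, and charge $v(S)-v(S')$, where $S$ is the delivered bundle. By (2), the expected charge is nonnegative and equals the menu price plus a constant. The mechanism is therefore truthful, and the truthful utility is $v(S')\ge0$. ∎

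Algorithm 1 is truthful, because a buyer's prices and available items do not depend on his report. The query bound follows from Lemma 2. We bound the welfare by splitting it into profit and price, as is usual for posted prices (Feldman, Gravin, and Lucier 2015).

Let $i^*$ maximize $v_i(M)$. Condition on passing Step 1 and on $i^*$ being an observer, an event of probability $1/4$. Then $P=v_{i^*}(M)$ and $\mathrm{OPT}\le mP$. We may assume $P>0$.

For each item $j$, rank the players by $v_i(j)$, breaking ties in a fixed way. Call the first player the *owner* $o(j)$ and the second the *runner-up*. Let $a_j=(1-\alpha)v_{o(j)}(j)$. By Proposition 1, a player who owns all items of $T$ values $T$ at least $a(T)$, and
$$(1-\alpha)\mathrm{OPT}\le a(M)\le\mathrm{OPT}.$$

Discard the items owned by $i^*$ and those with $v_{o(j)}(j)<P/m$. This removes at most $2P$ from $a(M)$. Call a remaining item *good* if:

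- its owner is a buyer;
- its runner-up is an observer;
- $r$ is the least nonnegative integer that makes $p_j\le qa_j/2$.

Since $b_j\le a_j/(1-\alpha)$, that integer is at most $\bar r$. So each remaining item is good with probability at least $1/(4(\bar r+1))$.

Fix the observers and $r$. Let $J$ be the set of good items and $W$ the conditional expected welfare. We claim that
$$2W+2P\ge\tfrac3{16}\,q\,a(J).\tag{4}$$

Let $(t_i,z_i)$ be the random point of buyer $i$ in Lemma 2, with $z_{ij}=0$ for unavailable items. Write $\Phi_i$ for his profit function. Then
$$2W\ge\sum_i\mathbb E[\max\Phi_i]-4n\epsilon P+\sum_i\mathbb E\Big[p_0t_i+\sum_jp_jz_{ij}\Big].\tag{5}$$
Here $\max\Phi_i\ge0$ and $4n\epsilon P\le P$. If $\sum_i\mathbb E[t_i]>\nu$, then $\nu=m^2$. In that case (5) gives $2W+P\ge mP\ge\mathrm{OPT}$, which implies (4).

Suppose now that $\sum_i\mathbb E[t_i]\le\nu$. For $j\in J$, let $e_j$ be the probability that $j$ is gone before its owner's turn, and let $Z_j=\sum_{i\ne o(j)}\mathbb E[z_{ij}]$. The lottery $\mathcal D(t,z)$ contains $j$ with probability at most $t\mu(0)+z_j$. Hence
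$$e_j\le\nu\mu(0)+Z_j+2n\epsilon\le\tfrac14+Z_j.$$

Let $T$ be the set of an owner's good items that are available at his turn. By submodularity, the point $(1,\mathbf 1_T)$ gives him expected value at least $q\,a(T)$. There are at most $m$ owners and $mp_0=P$. So (5) yields
$$2W+2P\ge\sum_{j\in J}\Big((1-e_j)\frac{qa_j}2+p_jZ_j\Big).$$

(Case 1: $r>0$.) By minimality of $r$, we have $p_j>qa_j/4$. The $j$th term is at least $(1-e_j+Z_j)qa_j/4\ge3qa_j/16$.

(Case 2: $r=0$.) For every $i\ne o(j)$ we have $p_j=2b_j\ge v_i(j)+P/m$. Since $\mu$ is $1$-Lipschitz, resetting $z_{ij}$ to zero raises $\Phi_i$ by at least $Pz_{ij}/m$. Lemma 2 then gives $\mathbb E[z_{ij}]\le4\epsilon m$. Hence $Z_j\le1/4$, and the $j$th term is at least $qa_j/4$.

This proves (4). Averaging over the observers and $r$ gives
$$2\,\mathbb E[W]+2P\ge\frac{3q}{64(\bar r+1)}\big((1-\alpha)\mathrm{OPT}-2P\big).$$
The expected welfare of Algorithm 1 is at least $P/2+\mathbb E[W]/4$. Its ratio is therefore $O(\bar r/q)=O(\ln^\kappa\nu\cdot\ln\ln(\nu+2))$. Finally, $\nu\le N^2$, and running the algorithm with a slightly smaller $\kappa>\kappa_\alpha$ absorbs the last factor. ∎

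### Proof of Theorem 2

We prove the bound for $m\ge n^C$, where $C$ is a constant and $n$ is large. For general $n$ and $m$, keep $\min\{n,\lfloor m^{1/C}\rfloor\}$ players and give the others the zero valuation. This changes $\ln N$ by a constant factor, which the slack in $\kappa<\kappa_\alpha$ absorbs.

Let $\|S\|=n|S|/m$. For a fixed player and fixed reports of the others, define
$$V(r,\lambda)=\mathbb E_A\big[U(S\mapsto\lambda\|S\cap A\|)\big],$$
where $A$ contains each item independently with probability $r/n$. By (1), $V$ is nondecreasing in $r$.

**Lemma 3.** *Suppose that $V(1,1)\le V(n,\lambda)+e$ for every player and all reports of the others. Then the ratio is at least $1/(12\lambda+3e)$.*

*Proof.* Make each player *plain* or *special* by an independent fair coin. A plain player has valuation $\lambda\|S\|$. A special player $i$ has valuation $\frac12\|S\cap A_i\|$, where $A_i$ contains each item independently with probability $1/n$. An item is wanted by some special player with probability at least $1/3$, so $\mathbb E[\mathrm{OPT}]\ge n/6$.

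Condition on all players but one. By (2), his expected value is at most $V(1,1)$ if he is special, and at least $V(n,\lambda)$ if he is plain. So the expected welfare of the special players exceeds that of the plain players by at most $ne/2$. The plain players together receive value at most $\lambda n$. The expected welfare is therefore at most $2\lambda n+ne/2$. ∎

**Lemma 4.** *Let $\bar v$ be a fixed valuation and $v$ a random one, both in the class and bounded by $m$. If $\Pr[v(S)\ne\bar v(S)]\le\exp(-\sqrt m)$ for every $S$, then $\mathbb E[U(v)]\le U(\bar v)+1/m$.*

*Proof.* Fix $s$ and the coins, and suppose that the run on $s\bar v$ makes $Q$ queries. Except with probability $(Q+1)\exp(-\sqrt m)$, the two valuations agree on these queries and on the resulting bundle. In that event the two runs coincide. By (2), the expected utilities differ by at most $m(\exp(m^{1/3})+1)\exp(-\sqrt m)\le1/m$. ∎

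The next lemma hides a change of weights inside a submodular function. For $0<\eta\le1/4$, let
$$\phi(t)=\frac{(1+t)^{1-\eta}-1}{1-\eta},\qquad\gamma=\frac{\eta^3(1+4\eta)^2}2.$$

**Lemma 5.** *Let $w\ge0$ and $\sigma\in\{\pm1\}^M$, and set $w_j'=e^{-\gamma}(1+\eta^2\sigma_j)w_j$. For a set $S$, write $t=w(S)$, $d=\sum_{j\in S}\sigma_jw_j$ and $s=t+\max\{d-1,0\}$. Then*
$$\hat f(S)=\phi(s)+(t-s)\phi'(s)$$
*is a submodular valuation. It satisfies $\hat f(S)\ge\phi(t)$, with equality if $d\le1$. Moreover, $\hat f(S)\ge\phi(w'(S))-1$.*

*Proof.* View $\hat f$ as a function of $X=t+d$ and $Y=t-d$, which are nonnegative additive functions of $S$. For $d\le1$ it equals $\phi((X+Y)/2)$. For $d\ge1$ we have $s=X-1$, and
$$\hat f_X=\tfrac12\phi'(s)+(t-s)\phi''(s),\qquad\hat f_Y=\tfrac12\phi'(s),$$
$$\hat f_{XX}=(t-s)\phi'''(s),\qquad\hat f_{XY}=\tfrac12\phi''(s),\qquad\hat f_{YY}=0.$$
The gradient is continuous across $d=1$. Since $\phi'>0$, $\phi''<0$, $\phi'''>0$ and $t\le s$, both partial derivatives are positive and nonincreasing in both variables. So $\hat f$ is monotone and submodular, and $\hat f(\emptyset)=0$. A tangent of $\phi$ lies above $\phi$, which gives $\hat f(S)\ge\phi(t)$.

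For the last claim, let $\delta=(s-t)/(1+t)\in[0,1]$. Substituting $1+s=(1+t)(1+\delta)$ gives
$$\hat f(S)=\phi\big((1+t)e^{g(\delta)}-1\big),\qquad g(\delta)=\frac{\ln(1+\eta\delta)-\eta\ln(1+\delta)}{1-\eta}.$$
We have $g'(\delta)=\frac{\eta\delta}{(1+\eta\delta)(1+\delta)}\ge\frac{\eta\delta}{(1+\delta)^2}$. Hence
$$\eta^2\delta-g(\delta)\le\eta\int_0^\delta\Big(\eta-\frac\xi{(1+\xi)^2}\Big)d\xi\le\gamma.$$
The last step holds because the integrand is negative for $4\eta<\xi\le1$, and at most $\eta-\xi/(1+4\eta)^2$ for $\xi\le4\eta$. Since $d\le1+(1+t)\delta$, it follows that
$$w'(S)=e^{-\gamma}(t+\eta^2d)\le e^{-\gamma}(1+t)(1+\eta^2\delta)\le(1+t)e^{g(\delta)}.$$
As $\phi$ is increasing and $1$-Lipschitz on $[0,\infty)$, the claim follows. ∎

We now iterate this change of weights while keeping the curvature bounded.

**Lemma 6.** *For every $\varepsilon\in(0,\alpha)$ there is a constant $C$ such that the following holds for large $n$ and $m\ge n^C$. Let $r\ge1$, $\ell\ge\ln n$ and $k=\ell^{1+\varepsilon}$, with $rk\le n$. Then, for $0<\lambda\le1$,*
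$$V(r,\lambda)\le V\big(rk,(1-\alpha+\varepsilon)\lambda\big)+C\,\frac r\ell\ln k.$$

*Proof.* Let $u=r/\ell\ge1/n$. Draw a set $B$ that contains each item independently with probability $rk/n$. For a submodular valuation $f$, define
$$\mathcal Cf(S)=(1-\alpha)\|S\cap B\|+\alpha\min_{X\subseteq S\cap B}\big\{f(X)+\|(S\cap B)\setminus X\|\big\}.$$
The minimum is the convolution of a submodular valuation with an additive one. It is again a submodular valuation, and its marginal values are at most those of the additive one (Lovász 1983). So the marginal values of $\mathcal Cf$ lie in $[(1-\alpha)n/m,\,n/m]$ on $B$ and vanish outside $B$. Thus $\mathcal Cf$ is submodular with curvature at most $\alpha$. Also, $f\le f'+e$ with $e\ge0$ implies $\mathcal Cf\le\mathcal Cf'+e$.

Let $\eta$ be small in terms of $\varepsilon$, and put $f_w(S)=\varepsilon u\,\phi(w(S))$. Start with the weights $w(S)=\|S\cap B\|/u$. Since $\phi(t)\le t$, initially
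$$\mathcal Cf_w(S)\le(1-\alpha+\varepsilon)\|S\cap B\|.\tag{6}$$
Apply the update $w\mapsto w'$ of Lemma 5 for $T=\lfloor2(1-\eta)\eta^{-2}\ln k\rfloor$ steps, each time with fresh uniform signs.

*One step.* All weights stay below $2^Tn^2/m$. For large $C$, we therefore have $\sum_jw_j^2\le1/(2\sqrt m)$. By Hoeffding's inequality, a fixed set has $d>1$ with probability at most $\exp(-\sqrt m)$.

Fix $S$ and a minimizer $X$ in the definition of $\mathcal Cf_w(S)$. We have $\varepsilon u\hat f\ge f_w$ everywhere, with equality at $X$ unless $X$ has $d>1$. Outside that event, $\mathcal C(\varepsilon u\hat f)(S)=\mathcal Cf_w(S)$. Lemma 5, inequality (1) and Lemma 4 now give
$$\mathbb E[U(\lambda\,\mathcal Cf_{w'})]\le\mathbb E[U(\lambda\,\mathcal C(\varepsilon u\hat f))]+\varepsilon u\le U(\lambda\,\mathcal Cf_w)+2u.\tag{7}$$

*All steps.* By Cramér's theorem, the $T$ signs of an item sum to at least $\eta T$ with probability $\exp(-T(\eta^2/2+O(\eta^4)+o(1)))$. For small $\eta$ and large $k$, this is at least $1/k$. Using $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$, the logarithm of the weight of such an item grows by at least
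$$T(\eta^3-\eta^4-\gamma)\ge a\ln k,\qquad\text{where }a=\eta-O(\eta^2).$$

Different items evolve independently. By discarding some of these items at random, we obtain a set $A$ that contains each item of $B$ independently with probability exactly $1/k$. The final weights satisfy
$$f_w(S)\ge\varepsilon u\,\phi\big(k^a\|S\cap A\|/u\big).\tag{8}$$

The quantity $(k^a\ell)^{1-\eta}$ is a power of $\ell$ with exponent
$$(1+a(1+\varepsilon))(1-\eta)=1+\varepsilon\eta-O(\eta^2)>1.$$
For large $\ell$, it follows that $\varepsilon u\,\phi(2k^a\ell)\ge2u\ell=2r$. Suppose that $\|A\|\le2r$. Then (8) and the concavity of $\phi$ give $f_w(S)\ge\|S\cap A\|$ for all $S$. Consequently, $\mathcal Cf_w(S)\ge\|S\cap A\|$ for all $S$.

Over all the random choices, $A$ contains each item independently with probability $r/n$. By the Chernoff bound, $\|A\|>2r$ has probability at most $\exp(-m/(3n))$. This event contributes at most $u$ to $V(r,\lambda)$. Summing (7) over the $T$ steps and using (6), we obtain the claim with error $(2T+1)u$. ∎

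To finish the proof, let $u=(\ln n)^{-\kappa_\alpha-1}$. Define $\ell_0=1/u$, $\ell_{i+1}=\ell_i^{2+\varepsilon}$ and $r_i=u\ell_i$, so that $r_0=1$. Let $J$ be the last index with $r_J\le n$. Then
$$J=(1+o(1))\frac{\ln\ln n}{\ln(2+\varepsilon)}\le\log_2\ln n.$$
Put $\lambda=(1-\alpha+\varepsilon)^J$, and note that $\lambda\ge(\ln n)^{-\kappa_\alpha}$.

Apply Lemma 6 with $(r,\ell)=(r_i,\ell_i)$ for $i=0,\dots,J-1$. The factors $k$ multiply to $r_J\le n$, so the errors sum to at most $Cu\ln n\le C\lambda$. Therefore
$$V(1,1)\le V(n,\lambda)+C\lambda.$$
By Lemma 3, the ratio is $\Omega(1/\lambda)$. This is a power of $\ln n$ with exponent
$$\frac{\ln\frac1{1-\alpha+\varepsilon}}{\ln(2+\varepsilon)}+o(1),$$
which exceeds $\kappa$ when $\varepsilon$ is small. ∎

### Proof of Theorem 3

We keep the notation $U$, $V$ and $\|\cdot\|$. Lemmas 3 and 4 apply to both classes. Let $n$ be large, and set $h=n^{-5}$ and $\beta=n^{-7}$.

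Start with weights $w_j=4/m$, and *freeze* an item once $w_j\ge n/m$. In each step, set $w_j'=(1+h\sigma_j)w_j$. Here $\sigma_j=0$ for a frozen item, and $\sigma_j$ is a fresh uniform sign otherwise. All weights stay below $2n/m$.

As before, write $t=w(S)$ and $d=\sum_{j\in S}\sigma_jw_j$, so that $w'(S)=t+hd$. For a fixed set, Hoeffding's inequality gives
$$\Pr[d>\beta]\le\exp(-m/(8n^{16}))\le\exp(-\sqrt m).\tag{9}$$
We show below that, in both cases, these additive valuations satisfy
$$\mathbb E[U(w')]\le U(w)+4n^{-12}.\tag{10}$$

We first deduce the theorem from (10). Run $T=\lceil8h^{-2}\ln n\rceil$ steps. For each item, $\xi=mw_j/n$ is a martingale that starts at $4/n$ and stays below $2$. Since $\frac12(\sqrt{1+h}+\sqrt{1-h})\le1-h^2/8$, at the end we have
$$\mathbb E[\xi\,\mathbf 1_{\xi<1}]\le\mathbb E[\sqrt\xi\,\mathbf 1_{\xi<1}]\le(1-h^2/8)^T\le1/n.$$
So each item is frozen with probability at least $1/n$, independently of the others. By (1) and (10),
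$$V(1,1)\le V(n,4/n)+4Tn^{-12}\le V(n,4/n)+1/n.$$
Lemma 3 gives a ratio of at least $n/51$. It remains to prove (10).

(Case a) Define
$$v(S)=t+h\min\{t,\max\{\beta,d\}\},\qquad\bar v(S)=t+h\min\{t,\beta\}.$$
For both functions, the marginal values of $j$ lie in $[(1-h)w_j,(1+h)w_j]$. So both are monotone with curvature at most $2h\le\alpha$. The function $\bar v$ is submodular.

To see that $v$ is subadditive, it suffices to consider two disjoint sets. If the minimum equals $t$ on one of them, the upper bound on the marginal values gives the inequality. Otherwise it follows because $t+h\max\{\beta,d\}$ is subadditive on disjoint sets and is at least $v$.

We have $w'\le v$ and $\bar v\le w+h\beta$, and $v(S)=\bar v(S)$ whenever $d\le\beta$. Now (10) follows from (1), (9) and Lemma 4.

(Case b) Let $\omega=n^{-3}$. Fix a smooth function $\chi\colon\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $b$ be a smooth function that vanishes on $(-\infty,\beta]$, and whose derivative rises from $0$ to $1$ on $[\beta,2\beta]$ and then stays at $1$. We can ensure $b''=O(1/\beta)$, and we have $b(d)\ge d-2\beta$.

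For every multiple $k$ of $n^{-12}$ in $[0,2n]$, put $u=(t-k)/\omega$ and define
$$\bar v_k(S)=t-\frac{\alpha\omega}4\big(\sqrt{1+u^2}-1\big),\qquad v_k(S)=\bar v_k(S)+h\,\chi(u)\,b(d).$$

Regard these as functions of $(t,d)$ with $|d|\le2n$. The term $h\chi(u)b(d)$ has first partial derivatives $O(1/n)$ and second partial derivatives $O(1/(n\omega))$. It vanishes for $|u|\ge2$. The function $\bar v_k$ is concave in $t$, with second derivative $-\Omega(1/\omega)$ for $|u|\le2$.

Adding item $j$ moves $(t,d)$ by $w_j(1,\sigma_j)$. For large $n$, the mixed second derivative along any two such directions is therefore nonpositive, so $v_k$ and $\bar v_k$ are submodular. Their marginal values lie within $(1\pm(\alpha/4+O(1/n)))w_j$. After we subtract their common value at $\emptyset$, both are valuations of curvature at most $\alpha$.

Fix the coins of the mechanism. It is then deterministic and truthful, so the player receives a best entry of a fixed menu of bundles $S$ with prices $p_S$. After shifting the prices, his utility is $U_0(v)=\max_S(v(S)-p_S)$. We use this formula also for functions that do not vanish at $\emptyset$.

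For every $S$, the nearest $k$ to $w(S)$ satisfies $v_k(S)\ge w'(S)-3n^{-12}$. Applying this to the best bundle for $w'$ gives
$$U_0(w')\le\max_kU_0(v_k)+3n^{-12}.$$

There are at most $m$ values of $k$. By (9) and the argument of Lemma 4, the runs on the normalized $v_k$ and $\bar v_k$ return the same bundle, with the same value, for all $k$ at once. This fails with probability at most $1/m^2$ over the signs and the coins.

Outside the failure event, $U_0(v_k)=U_0(\bar v_k)\le U_0(w)$ for all $k$, because $\bar v_k\le w$. On the failure event, we still have $U_0(w')\le2n$ and $U_0(w)\ge0$. Averaging over the signs and the coins proves (10). ∎
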